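# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR A KERNEL UNIT ROOT TEST WITH NULL RESIDUALS

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof that the kernel unit root statistic of Gao, King, Lu and Tjøstheim (2009), computed from the null residuals $X_t-X_{t-1}$, is asymptotically standard normal for a random walk. The increments are i.i.d. and centered, with a bounded density and a finite fourth moment. The kernel is a bounded symmetric density that is bounded away from zero near the origin, and the bandwidth satisfies $h\to0$ and $\sqrt T h\to\infty$. The proof conditions on every $m$th observation and needs neither local time nor a mixed normal limit theorem. We also show that the original theorem needs this choice of residuals. With the Nadaraya–Watson residuals of its printed statement, and under its assumptions, the statistic tends to $-\infty$ in probability, at least along a subsequence.

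**1. Introduction.** Kernel specification tests are usually based on quadratic forms in residuals. For independent observations, their asymptotic normality comes from a martingale central limit theorem and a fourth moment calculation [Hall (1984), de Jong (1987)]. The problem is harder when the regressor is a random walk. The normalized conditional variance then remains random in the limit, and in an autoregression it is generated by the same errors as the quadratic form itself.

Consider the model

$$X_t=g(X_{t-1})+u_t,\qquad t=1,\dots,T,\qquad X_0=0,\tag{1.1}$$

with i.i.d. errors, and the null hypothesis

$$H_0:\ X_t=X_{t-1}+u_t\qquad\text{for all }t\ge1.\tag{1.2}$$

The main theorem of Gao et al. (2009), their Theorem 2.2, asserts that a self-normalized kernel statistic is asymptotically $N(0,1)$ under $H_0$. Their argument uses expansions of densities, the limit theory of null recurrent chains [Karlsen and Tjøstheim (2001)] and four supplementary appendices.

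The closest later work is Wang and Phillips (2012). They obtain the normal limit in a much wider class of models, with residuals from a parametric null, when $Th^2\to\infty$ and $Th^4\log^2T\to0$. They develop weak convergence to self-intersection local time, and then prove joint convergence of the quadratic form and its conditional variance. The martingale limit theorem of Wang (2014) is a general tool for the last step, but still requires the weak limit of the conditional variance as an input.

Our approach avoids finding that limit. Given $X_m,X_{2m},\dots$, the pieces of the path between these points are independent. After a small change in its weights, the statistic is a degenerate quadratic form in these pieces, and the calculation for independent observations applies. Centering the blocks of a Markov chain given both endpoints, and then letting the block length grow, is the method used by Peligrad (2020) for additive functionals of stationary chains. The fourth moment calculation is that of Hall (1984) and de Jong (1987).

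The paper makes two contributions.

(i) It proves the normal limit for the null residuals. The only result used beyond textbook probability is the classical martingale inequality of Heyde and Brown (1970). The proof covers every error law and kernel allowed by Gao et al. (2009), and every bandwidth with $h\to0$ and $\sqrt Th\to\infty$.

(ii) It shows that their Theorem 2.2 is false as printed, because the residuals there come from a kernel regression with the same bandwidth. What we prove in (i) is therefore the corrected theorem, which is their assertion (2.9) and Lemma A.3. A "lim sup" in their bandwidth condition must also be read as a limit; see Remark 2.1.

Section 2 states the limit theorem and derives it from three estimates. Section 3 deals with kernel residuals and is not needed for that proof. Section 4 concludes. The three estimates are proved in the Appendix.

**2. Unit root test with null residuals.** Write $K_h(x)=K(x/h)$ and $K_{st}=K_h(X_{t-1}-X_{s-1})$. Under $H_0$, the residual $X_t-X_{t-1}$ equals $u_t$, and the test statistic is

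$$L_T(h)=\frac{M_T}{S_T},\qquad M_T=\sum_{1\le s<t\le T}u_su_tK_{st},\qquad S_T^2=\sum_{1\le s<t\le T}u_s^2u_t^2K_{st}^2,\tag{2.1}$$

with the convention $0/0=0$. We use the following conditions.

ASSUMPTION 2.1. (i) The errors $u_t$ are i.i.d. with a bounded density, $E[u_1]=0$ and $E[u_1^4]<\infty$.

(ii) The kernel $K$ is a bounded symmetric probability density, bounded away from zero on a neighborhood of the origin.

(iii) As $T\to\infty$, $h\to0$ and $\sqrt Th\to\infty$.

REMARK 2.1. Parts (i) and (ii) follow from Assumption 2.1(i)–(iii) of Gao et al. (2009), since an integrable characteristic function gives a bounded density. Their bandwidth condition is $T^{3/10}h\to0$ and $\limsup T^{1/2-\varepsilon_0}h=\infty$ for $0<\varepsilon_0<1/5$. With a limit in place of the upper limit, it implies (iii).

The literal condition cannot suffice, since it permits $h=T^{-3}$ for even $T$. For such $T$ and their compactly supported kernels, Lemma A.1(i) shows that all $K_{st}$ with $s\ne t$ vanish with probability $1-O(T^{3/2}h)$. All our results hold, with the same proofs, along any subsequence on which their bandwidth conditions are met.

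THEOREM 2.1. *Let Assumption 2.1 hold. Then, under $H_0$, $L_T(h)\to_D N(0,1)$ as $T\to\infty$.*

By rescaling $u_t$ and $h$, we take $E[u_1^2]=1$ from now on. Put

$$\lambda=\sqrt Th,\qquad a_T^2=T^{3/2}h=T\lambda .$$

The proof uses a fixed block length $m$. Constants $C$ depend only on $K$ and the law of $u_1$, whereas $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ and may depend on $m$.

PROOF OF THEOREM 2.1. Let $n=\lfloor T/m\rfloor$. For $1\le i\le n$, define the block $B_i=\{(i-1)m+1,\dots,im\}$ and its increments $\xi_i=(u_t:t\in B_i)$. The $\sigma$-field $\mathcal G=\sigma(X_m,\dots,X_{nm})$ is generated by the block sums, so $\xi_1,\dots,\xi_n$ remain independent given $\mathcal G$.

For $t\in B_i$, let

$$b_t=\frac{u_t+\dots+u_{im}}{im-t+1},\qquad v_t=u_t-b_t.$$

Here $b_t$ is the familiar drift of a bridge [see Mansuy and Yor (2005) for the continuous time version]. Given $\mathcal H_t=\sigma(X_r:r<t\text{ or }r\ge im)$, the variables $u_t,\dots,u_{im}$ are exchangeable and their sum is known. Hence

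$$E[v_t\mid\mathcal H_t]=0.\tag{2.2}$$

For $i\le j-2$, define

$$W_{ij}=\sum_{s\in B_i}\sum_{t\in B_j}v_sv_tK_{st},$$

and, summing over $1\le i\le j-2\le n-2$, let

$$W_T=\sum W_{ij},\qquad Q_T=\sum W_{ij}^2,\qquad \tau_T^2=E[Q_T\mid\mathcal G].$$

Let $\epsilon_m=(1+\log m)/m$ and $\Delta_T=|M_T-W_T|+|S_T-\tau_T|$, and let $\Phi$ be the standard normal distribution function. The three estimates are

$$a_T/S_T=O_P(1),\tag{2.3}$$

$$\limsup_{T\to\infty}E[\Delta_T]/a_T\le C\sqrt{\epsilon_m},\tag{2.4}$$

and, for every $\delta>0$,

$$I(\tau_T\ge\delta a_T)\,\sup_x|P(W_T\le x\tau_T\mid\mathcal G)-\Phi(x)|\to_P0.\tag{2.5}$$

Lemma A.2 gives (2.3), Lemmas A.3 and A.5 together give (2.4), and Lemma A.5 gives (2.5).

Fix $x$ and $0<\eta<1$. Choose first $\delta$ by (2.3), and then $m$ by (2.4), so that for all large $T$ the event $\{S_T\ge2\delta a_T,\ \Delta_T\le\eta\delta a_T\}$ has probability at least $1-\eta$. On this event, $\tau_T\ge\delta a_T$ and

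$$|(M_T-xS_T)-(W_T-x\tau_T)|\le\eta'\tau_T,\qquad \eta'=(1+|x|)\eta .$$

Since $\tau_T$ is $\mathcal G$-measurable, (2.5) yields

$$\begin{aligned}P(L_T(h)\le x)&\le\Phi(x+\eta')+\eta+o(1),\\ P(L_T(h)>x)&\le1-\Phi(x-\eta')+\eta+o(1).\end{aligned}$$

Letting $T\to\infty$ and then $\eta\to0$ proves the theorem. □

**3. Kernel residuals and divergence.** The statistic printed in Theorem 2.2 of Gao et al. (2009) is $\widehat L_T(h)=\widehat M_T/\widehat S_T$, obtained from (2.1) on replacing $u_t$ by

$$\widehat u_t=X_t-\frac1{N_t}\sum_{s=1}^TK_{st}X_s,\qquad N_t=\sum_{s=1}^TK_{st}.$$

Subtracting a local average makes the residuals at nearby values of the regressor negatively correlated. Under the following conditions, this effect dominates the statistic.

ASSUMPTION 3.1. (i) Assumption 2.1 holds and $K$ has compact support.

(ii) The bandwidth satisfies $h=O(T^{-3/10})$ and $T^{1/2-\varepsilon}h\to\infty$ for some $\varepsilon>0$.

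THEOREM 3.1. *Let Assumption 3.1 hold. Then, under $H_0$, $\widehat L_T(h)\to_P-\infty$.*

The assumptions of Gao et al. (2009) imply Assumption 3.1 along a subsequence, and along the whole sequence if their upper limit is read as a limit. Thus the printed conclusion fails for every error law, kernel and bandwidth that they allow. The proof below also gives $\widehat M_T/a_T\to_P-\infty$, which identifies their (2.10) as a step that fails.

PROOF OF THEOREM 3.1. Let $\mathbf K=(K_{st})$, $u=(u_t)$ and $N^*=\max_tN_t$, and let $\|\cdot\|$ be the Euclidean norm. We use $\lambda=O(T^{1/5})$ throughout. For each integer $p\ge1$, Lemma A.1(ii) with $m=1$ gives $E\sum_tN_t^p=O(T\lambda^p)$. Taking $p>4/\varepsilon$, we obtain $N^*=o_P(\lambda^{5/4})$.

Write $\widehat u_t=u_t-e_t$ and $e_t=w_t-\beta_t$, where

$$w_t=\frac{(\mathbf Ku)_t}{N_t},\qquad\beta_t=\frac1{N_t}\sum_sK_{st}(X_{t-1}-X_{s-1}).$$

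Compact support gives $|\beta_t|\le Ch$. Put $A_1=\sum N_tw_t^2$, $A_2=\sum N_t\beta_t^2$ and $A_3=\sum u_t^2/N_t$. Since $\sum_{s\ne t}K_{st}e_se_t\le\sum_tN_te_t^2$ and $e_t^2-2e_tw_t=\beta_t^2-w_t^2$,

$$\begin{aligned}2\widehat M_T&=2M_T-2\sum_te_t\bigl(N_tw_t-K(0)u_t\bigr)+\sum_{s\ne t}K_{st}e_se_t\\&\le2M_T-A_1+A_2+2K(0)\bigl(\sqrt{A_1}+\sqrt{A_2}\bigr)\sqrt{A_3}.\end{aligned}$$

It therefore suffices to show that, with $\gamma_T=T\lambda^{-1/4}$,

$$|M_T|+A_2+A_3+\widehat S_T=o_P(\gamma_T),\tag{3.1}$$

$$A_1/\gamma_T\to_P\infty.\tag{3.2}$$

We begin with (3.1). Lemma A.1(ii) gives $E[S_T^2]=O(a_T^2)$, so $M_T=O_P(a_T)$ by Theorem 2.1. Next, $A_2\le Ch^2TN^*=O_P(\lambda^{13/4})$. Each of the $J_T$ intervals in the proof of Lemma A.2 contributes at most $C$ to $\sum_tN_t^{-2}$, and $J_T=O_P(T/\lambda)$. The Cauchy–Schwarz inequality then gives $A_3=O_P(T\lambda^{-1/2})$. Finally, Jensen's inequality and $N_t\ge K(0)$ give $\sum w_t^4\le CN^*\sum u_t^4$, so that

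$$\widehat S_T^2\le CN^*\sum_t\widehat u_t^4=O_P(T\lambda^{5/2}).$$

These four bounds imply (3.1).

For (3.2), note that any predictable sequence $H=(H_t)$ satisfies

$$P\Bigl(\Bigl|\sum_tu_tH_t\Bigr|\ge x,\ \|H\|\le y\Bigr)\le y^2/x^2.\tag{3.3}$$

This is Chebyshev's inequality after $H_t$ is replaced by $H_tI(\sum_{s\le t}H_s^2\le y^2)$. Let $Y_t=\sum_{s<t}K_{st}u_s$, so that $M_T=\sum u_tY_t$. By (3.3),

$$P(\|Y\|\le\delta^2a_T)\le P(|M_T|<\delta a_T)+\delta^2 .$$

Theorem 2.1 and (2.3) now show that $a_T/\|Y\|=O_P(1)$. Moreover,

$$\sum_tY_t(\mathbf Ku)_t=\|Y\|^2+\sum_su_sH_s,\qquad H_s=\sum_{t\le s}K_{st}Y_t,$$

and $H$ is predictable. A nonnegative matrix with row and column sums at most $N^*$ has norm at most $N^*$. Hence

$$\|H\|\le (N^*)^2\|u\|=O_P(T^{1/2}\lambda^{5/2})=o_P(a_T^2),$$

and (3.3) gives $\sum u_sH_s=o_P(a_T^2)$. By the Cauchy–Schwarz inequality, $\|\mathbf Ku\|\ge\|Y\|(1-o_P(1))$. Since $A_1\ge\|\mathbf Ku\|^2/N^*$ and $N^*=o_P(\lambda^{5/4})$, (3.2) follows. □

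**4. Conclusion and extensions.** Under Assumption 2.1, the normal limit for the null residuals reduces to a calculation for independent variables. For the normalizer, a lower bound from the Cauchy–Schwarz inequality takes the place of a limit distribution. The errors need not be symmetric, and neither their density nor the kernel need be smooth. For this model, the restriction $Th^4\log^2T\to0$ is also unnecessary.

The argument does use the independence and exchangeability of the increments. It does not cover the linear process increments, near unit roots or estimated parameters treated by Wang and Phillips (2012), and we have not considered power or the bootstrap.

## APPENDIX

This appendix proves (2.3)–(2.5). Assumption 2.1 and $H_0$ are in force, and $E[u_1^2]=1$.

To a list of pairs of times $(s_1,t_1),\dots,(s_k,t_k)$ in $\{1,\dots,nm\}$ we attach a graph. Its vertices are the blocks containing these times, and its $l$th edge joins the blocks of $s_l$ and $t_l$. Loops and multiple edges are allowed.

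LEMMA A.1. (i) *The density of $X_k$ is at most $C/\sqrt k$ for all $k\ge1$.*

(ii) *Fix $m$, $k$ and $r$. For each list of $k$ pairs whose graph is connected and has at most $r$ vertices, let $Z\ge0$ be a function of the increments in its blocks, with $E[Z]$ bounded uniformly over the lists and $T$. Then, summing over these lists,*

$$\sum E\Bigl[Z\prod_{l=1}^kK_{s_lt_l}\Bigr]=O(T\lambda^{r-1}).$$

PROOF. (i) The characteristic function $\psi$ of $u_1$ is square integrable, because the density is bounded. It satisfies $|\psi(y)|\le e^{-y^2/4}$ on a neighborhood of zero and $|\psi(y)|\le\rho<1$ outside it. For $k\ge2$, Fourier inversion bounds the density by

$$\int|\psi|^k\le Ck^{-1/2}+\rho^{k-2}\int|\psi|^2\le Ck^{-1/2}.$$

(ii) Condition on the increments in the blocks of the list, and merge consecutive blocks into $q$ runs. The displacements of the walk across the $q-1$ gaps between the runs are independent. If these gaps contain $g_1,\dots,g_{q-1}$ blocks, then by (i) the starting positions of the later runs, relative to the first, have joint density at most $\prod_aCg_a^{-1/2}$.

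Keep $q-1$ kernel factors that form a spanning tree on the runs, and bound the others by $\sup K$. Integrating out the leaves of the tree one at a time gives a factor $\int K_h=h$ for each. The expectation is thus $O(\prod_ahg_a^{-1/2})$.

Each set of blocks arises from at most $(rm)^{2k}$ lists. Summing over the first block and the successive spacings, each either empty or a gap, gives

$$O\Bigl(T\Bigl(1+h\sum_{g\le T}g^{-1/2}\Bigr)^{r-1}\Bigr)=O(T\lambda^{r-1}).\qquad\square$$

LEMMA A.2. *We have $a_T/S_T=O_P(1)$.*

PROOF. Choose $c>0$ with $K\ge c$ on $[-c,c]$. By Kolmogorov's inequality, $X_0,\dots,X_{T-1}$ can be covered by $J_T=O_P(\sqrt T/h)$ disjoint intervals $U$ of length $ch$. Then

$$2S_T^2+K(0)^2\sum_tu_t^4\ge c^2\sum_U\Bigl(\sum_{t:X_{t-1}\in U}u_t^2\Bigr)^2\ge\frac{c^2}{J_T}\Bigl(\sum_tu_t^2\Bigr)^2 .$$

The claim follows because $T^{-1}\sum u_t^2\to_P1$, $J_T=O_P(T^2/a_T^2)$ and $\sum u_t^4=O_P(T)=o_P(a_T^2)$. □

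LEMMA A.3. *For every fixed $m$,*

$$E|M_T-W_T|+E\bigl|S_T-\sqrt{Q_T}\bigr|\le\bigl(C\sqrt{\epsilon_m}+o(1)\bigr)a_T .$$

PROOF. For $t-s\ge2$, the variable $X_{t-1}-X_s$ is independent of $(u_s,u_t)$, so Lemma A.1(i) gives $E[|u_su_t|K_{st}]\le Ch/\sqrt{t-s-1}$. Removing the terms with $t>nm$ therefore changes $M_T$ and $S_T$ by $O(\lambda)=o(a_T)$ in $L^1$. We may thus take $T=nm$.

For $s\in B_i$, $t\in B_j$ and $i\le j-2$, put

$$c_{st}=u_su_t-v_sv_t=b_su_t+v_sb_t.$$

Since $E[b_s^2]=1/(im-s+1)$ and $E[v_s^2]=1-E[b_s^2]$, independence of the blocks gives

$$\sum_{s\in B_i}\sum_{t\in B_j}E[c_{st}^2]\le4m^2\epsilon_m.\tag{A.1}$$

Write $K_{st}=K_h(G_{ij}+d_{st})$, where

$$G_{ij}=X_{(j-1)m}-X_{im},\qquad d_{st}=(X_{im}-X_{s-1})+(X_{t-1}-X_{(j-1)m}).$$

The $d_{st}$ are functions of $(\xi_i,\xi_j)$. The variable $G_{ij}$ is independent of $(\xi_i,\xi_j)$, and its density is at most $p_{ij}=C/\sqrt{m(j-i-1)}$. Note that

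$$hm^2\sum_{i\le j-2}p_{ij}\le Ca_T^2.\tag{A.2}$$

For given $i,j$, the $m^2$ numbers $d_{st}$ are almost surely distinct, because the errors have a density. For $d\ne d'$, the quantity $h^{-1}\int K_h(x+d)K_h(x+d')\,dx$ is at most $\int K^2$ and tends to zero with $h$. Dominated convergence, applied to each cross term, now shows that for either choice $z_{st}=c_{st}$ or $z_{st}=v_sv_t$,

$$E\int\Bigl|\Bigl(\sum_{s,t}z_{st}K_h(x+d_{st})\Bigr)^2-\sum_{s,t}z_{st}^2K_h^2(x+d_{st})\Bigr|\,dx=o(h).\tag{A.3}$$

Here the sums are over $B_i\times B_j$, and the left-hand side does not depend on $i,j$.

*The denominator.* Let $\widetilde Q_T=\sum_{i\le j-2}\sum_{s\in B_i,t\in B_j}v_s^2v_t^2K_{st}^2$. There are $O(T)$ pairs of times in equal or adjacent blocks. The triangle inequality in $\ell^2$, with (A.1) and (A.2), gives

$$E\Bigl(S_T-\sqrt{\widetilde Q_T}\Bigr)^2\le O(T)+\sum_{i\le j-2}\sum_{s,t}E[c_{st}^2K_{st}^2]\le\bigl(C\epsilon_m+o(1)\bigr)a_T^2 .$$

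By (A.2) and (A.3),

$$E\Bigl(\sqrt{Q_T}-\sqrt{\widetilde Q_T}\Bigr)^2\le E|Q_T-\widetilde Q_T|\le o(h)\sum_{i\le j-2} p_{ij}=o(a_T^2).$$

*The numerator.* Let $F_{ij}(x)=\sum_{s\in B_i,t\in B_j}c_{st}K_h(x+d_{st})$. By (A.1) and (A.3), $E\int F_{ij}^2\le Chm^2\epsilon_m$ for large $T$. We have $M_T-W_T=\sum_{j\le n}R_j$ with

$$R_j=R_j'+\sum_{i\le j-2}F_{ij}(G_{ij}),$$

where $R_j'$ is the sum of $u_su_tK_{st}$ over $s<t$ with $t\in B_j$ and $s\in B_{j-1}\cup B_j$ (and $B_0=\varnothing$). In particular, $E[(R_j')^2]=O(1)$. Both $u_t$ and $v_t$ have mean zero given $u_1,\dots,u_{t-1}$, so the $R_j$ are martingale differences with respect to $\sigma(\xi_1,\dots,\xi_j)$.

Fix $j$, and split the indices $i\le j-2$ into the sets

$$I_k=\{i\ge1:k\le j-i-1<2k\},\qquad k=1,2,4,\dots.$$

Suppose that $I_k$ is nonempty. Given $\xi_1,\dots,\xi_{j-k-1}$ and $\xi_j$, the variable $X_{(j-1)m}$ has density at most $C/\sqrt{km}$. Therefore

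$$E\Bigl(\sum_{i\in I_k}F_{ij}(G_{ij})\Bigr)^2\le\frac C{\sqrt{km}}\int E\Bigl(\sum_{i\in I_k}F_{ij}(x-X_{im})\Bigr)^2dx.\tag{A.4}$$

For fixed $x$, the variable

$$F_{ij}(x-X_{im})=\sum_{s,t}(u_su_t-v_sv_t)K_h\bigl(x-X_{s-1}+(X_{t-1}-X_{(j-1)m})\bigr)$$

is a function of $\xi_1,\dots,\xi_i,\xi_j$, and its $(s,t)$ term has mean zero given $u_1,\dots,u_{s-1},\xi_j$. These variables are thus orthogonal for different $i$, and the right-hand side of (A.4) equals

$$\frac C{\sqrt{km}}\sum_{i\in I_k}E\int F_{ij}^2\le C\sqrt k\,m^{3/2}h\epsilon_m .$$

Minkowski's inequality over the dyadic values $k\le n$ gives $E[R_j^2]\le C\sqrt n\,m^{3/2}h\epsilon_m+O(1)$. Summing over $j$,

$$E(M_T-W_T)^2\le C\epsilon_ma_T^2+O(T)=\bigl(C\epsilon_m+o(1)\bigr)a_T^2.\qquad\square$$

LEMMA A.4. *Let $D_1,\dots,D_n$ be martingale differences with finite fourth moments, and let $\tau^2=\sum E[D_j^2]>0$. Then, with an absolute constant $C$,*

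$$\sup_x\Bigl|P\Bigl(\sum_jD_j\le x\tau\Bigr)-\Phi(x)\Bigr|\le C\left(\frac{\sum_jE[D_j^4]+\operatorname{var}(\sum_jD_j^2)}{\tau^4}\right)^{1/5}.$$

PROOF. This is the fourth moment case of the theorem of Heyde and Brown (1970). It is often quoted with $\sum_jE[D_j^2\mid\mathcal F_{j-1}]$ in place of $\sum_jD_j^2$. The two forms are equivalent, since the difference of these sums has second moment at most $\sum_jE[D_j^4]$. □

LEMMA A.5. *For every fixed $m$, $E|\sqrt{Q_T}-\tau_T|=o(a_T)$ and (2.5) holds.*

PROOF. Write $E_{\mathcal G}$ and $\operatorname{var}_{\mathcal G}$ for the mean and variance given $\mathcal G$. Under this conditioning, the blocks are independent and $W_{ij}$ is a function of $\xi_i$ and $\xi_j$ alone. For $s\in B_i$ and $t\in B_j$, the variable $v_tK_{st}$ is $\mathcal H_s$-measurable and $v_sK_{st}$ is $\mathcal H_t$-measurable. Hence (2.2) gives

$$E[W_{ij}\mid\mathcal G,(\xi_l)_{l\ne i}]=E[W_{ij}\mid\mathcal G,(\xi_l)_{l\ne j}]=0.$$

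Regard the pairs $e=(i,j)$ as edges. It follows that a product of at most four $W_e$ has conditional mean zero whenever some vertex has degree one. In particular, $E_{\mathcal G}[W_eW_{e'}]=0$ for $e\ne e'$. It also follows that, given $\mathcal G$, the variables $D_j=\sum_{i\le j-2}W_{ij}$ are martingale differences with sum $W_T$ and total variance $\tau_T^2$.

Let

$$\Gamma_T=\sum E_{\mathcal G}|W_{e_1}W_{e_2}W_{e_3}W_{e_4}|,$$

where the sum is over ordered quadruples of edges, repetitions allowed, that form a connected graph with at most four vertices. We claim that

$$\max\Bigl\{\sum_jE_{\mathcal G}[D_j^4],\ \operatorname{var}_{\mathcal G}\Bigl(\sum_jD_j^2\Bigr),\ \operatorname{var}_{\mathcal G}(Q_T)\Bigr\}\le\Gamma_T.\tag{A.5}$$

The first quantity expands into terms $E_{\mathcal G}[W_{e_1}\cdots W_{e_4}]$ with connected graphs. Each variance expands into conditional covariances of $W_{e_1}W_{e_2}$ and $W_{e_3}W_{e_4}$, where $e_1$ meets $e_2$ and $e_3$ meets $e_4$. Such a covariance vanishes by independence unless the whole graph is connected. It is also at most $E_{\mathcal G}[W_{e_1}\cdots W_{e_4}]$, since both products have nonnegative conditional means. Finally, $E_{\mathcal G}[W_{e_1}\cdots W_{e_4}]$ vanishes unless every vertex has degree at least two, and then there are at most four vertices. This proves (A.5).

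Now expand each $W_e$ and apply Lemma A.1(ii) with $k=r=4$ and $Z=\prod_l|v_{s_l}v_{t_l}|$. Each block carries at most four factors of $Z$, and $E[v_t^4]\le16E[u_1^4]$, so $E[Z]\le C$. We obtain

$$E[\Gamma_T]=O(T\lambda^3)=o(a_T^4),$$

because $a_T^4=T^2\lambda^2$ and $\lambda/T\to0$. By (A.5),

$$E\bigl(\sqrt{Q_T}-\tau_T\bigr)^2\le E|Q_T-\tau_T^2|\le(E[\Gamma_T])^{1/2}=o(a_T^2).$$

Lemma A.4, applied conditionally on $\mathcal G$, bounds the left-hand side of (2.5) by $C\bigl(\Gamma_T/(\delta a_T)^4\bigr)^{1/5}$, which tends to zero in probability. □

## REFERENCES

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75** 261–277.

Gao, J., King, M., Lu, Z. and Tjøstheim, D. (2009). Specification testing in nonlinear and nonstationary time series autoregression. *Ann. Statist.* **37** 3893–3928.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14** 1–16.

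Heyde, C. C. and Brown, B. M. (1970). On the departure from normality of a certain class of martingales. *Ann. Math. Statist.* **41** 2161–2165.

Karlsen, H. and Tjøstheim, D. (2001). Nonparametric estimation in null recurrent time series. *Ann. Statist.* **29** 372–416.

Mansuy, R. and Yor, M. (2005). Harnesses, Lévy bridges and Monsieur Jourdain. *Stochastic Process. Appl.* **115** 329–338.

Peligrad, M. (2020). A new CLT for additive functionals of Markov chains. *Stochastic Process. Appl.* **130** 5695–5708.

Wang, Q. (2014). Martingale limit theorem revisited and nonlinear cointegration. *Econometric Theory* **30** 509–535.

Wang, Q. and Phillips, P. C. B. (2012). A specification test for nonlinear nonstationary models. *Ann. Statist.* **40** 727–758.
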